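# Learning the Whole Best Response Q-Function of a Decentralized POMDP from Fewer Episodes than Histories

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that learns a best response in a decentralized POMDP (Dec-POMDP) of horizon $T$ faces a tree of about $(|A||\Omega|)^T$ histories. Banerjee, Lyle, Kraemer and Yellamraju guarantee accurate Q-values at the root by sampling every leaf exponentially often, and later bounds are linear in the size of the tree. We determine the exact exponential rate for a stronger guarantee: accurate Q-values at every level, along every policy simultaneously. If the other agents follow unknown deterministic policies and have $M\ge|\Omega|$ joint observations, then
$$\operatorname{median}\{|A|,\ M,\ |A||\Omega|\}^{\,T+o(T)}$$
episodes are necessary and sufficient. No observability or reachability assumption is needed. For two agents with identical observation sets, the whole Q-function can therefore be learned while visiting an exponentially small fraction of the histories.

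## 1. INTRODUCTION

Dec-POMDPs describe teams of agents that act on private observations. When the model is unknown, the agents can take turns learning best responses to one another. The cost of this scheme depends on how many episodes one agent needs while the policies of the others stay fixed and hidden.

Banerjee et al. [2] studied this question for two agents, each with actions $A$ and observations $\Omega$. Their main theorem ensures $\|Q_0-Q_0^*\|\le\alpha$ at the empty history, using $O(T^3|\Omega|^{2T})$ samples of every leaf, or $O(T^3|A|^T|\Omega|^{3T-1})$ in total. Their bound also depends on a minimum reachability probability.

Later results bring the cost down to the size of the tree. Algorithms for extensive-form games [1, 8] find an approximate best response with a number of episodes nearly linear in the number of history-action pairs. The factor $(|A||\Omega|)^T$ also appears in posterior sampling for general POMDPs [15]. Methods based on random actions pay $|A|^T$ times the complexity of a policy class [10] or of a model class. Here both complexities are of order at least $|\Omega|^{T-1}$, because the other agent's policy is part of the unknown model. Estimating a model for all policies at once is studied in [4, 5, 13], but the efficient guarantees for POMDPs need observations that reveal the state. Sparse sampling [11] needs a simulator that can restart from a chosen history.

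In this paper we show that the costs of actions and observations need not multiply, even when the *entire* Q-function is required. In the setting of [2], $\max(|A|,|\Omega|)^{T+o(T)}$ episodes suffice for this task (Theorem 6). The saving depends on the structure of a Dec-POMDP, and it is impossible for arbitrary history-dependent environments. As the other agents' observations become richer, the optimal rate rises until it equals the size of the tree (Theorem 7).

The proof adapts several known ideas: balanced policies [1, 7], reweighting to bound leverage scores [6], experts that may abstain [9], defensive forecasting [16], and evaluating a function through random queries that contain the point of interest [3]. Our contribution is a way to certify estimates at histories that are never visited. The results concern sample complexity only, and the algorithm is not computationally efficient.

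## 2. DECENTRALIZED POMDP

We distinguish one agent, the *learner*, and treat the others together as its *partner*. The model consists of:

- A finite set $S$ of hidden states, with initial distribution $b_0$.
- Action sets $A$ and $A_-$ of the learner and the partner, with $|A|\ge2$.
- Observation sets $\Omega$ and $\Omega_-$, with $M=|\Omega_-|\ge|\Omega|\ge2$.
- Transition probabilities $P(s'|s,\vec a)$ and joint observation probabilities $O(\vec\omega|s',\vec a)$.
- Rewards $R(s,\vec a)\in[-R_{\max},R_{\max}]$.

For $n$ agents with identical observation sets, $M=|\Omega|^{n-1}$. The partner follows a fixed deterministic policy, so its action is a function of its past observations.

The learner knows only the sizes of these sets, $T$ and $R_{\max}$. Every episode starts from $b_0$. As in [2], the learner sees its own actions, observations and rewards while learning, but its policies do not condition on rewards. Throughout, we write
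$$B=\operatorname{median}\{|A|,M,|A||\Omega|\}.$$

## 3. REINFORCEMENT LEARNING

A *history* is a sequence of action-observation pairs. A *process* of horizon $H$ is a nonnegative function $p$ on histories of length at most $H$, with $p(\emptyset)=1$ and $\sum_o p(hao)=p(h)$ for every action $a$. Histories of length $H$ are *leaves*. For a policy $\pi$, let $\pi(h)$ be the product of the probabilities that it gives to the actions in $h$. Then $h$ occurs with probability $\pi(h)p(h)$.

A *plan from level $t$* is a deterministic policy for the last $H-t$ steps that ignores the first $t$ steps. We write $\tau\in\sigma$ if the suffix $\tau$ is consistent with the plan $\sigma$. For a function $f$ on leaves, define
$$\|f\|_h=\max_\sigma\sum_{\tau\in\sigma}|f(h\tau)|,\qquad \|f\|=\|f\|_\emptyset .$$
We have $\|p\|_h=p(h)$ and $\|f\|_h=\max_a\sum_o\|f\|_{hao}$. Hence, for every policy $\pi$ and level $t$,
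$$\sum_{|h|=t}\pi(h)\|f\|_h\le\|f\|. \tag{1}$$

We use two standard inequalities.

- **Bernstein.** Suppose a linear combination of independent Poisson or Bernoulli variables has variance $v$ and coefficients of magnitude at most $c$. It deviates from its mean by $s$ or more with probability at most $2\exp(-s^2/(2v+cs))$.
- **Dvoretzky–Kiefer–Wolfowitz (DKW) [14].** The empirical distribution function of $j$ independent samples is uniformly within $s$ of the true one, except with probability $2e^{-2js^2}$.

## 4. RL FOR DEC-POMDPS

Let $p$ be the process seen by the learner, and let $R_t^*(h,a)$ be the expected reward for action $a$ at a history $h$ of length $t$. The best response values satisfy $Q_T^*=0$ and
$$Q_t^*(h,a)=R_t^*(h,a)+\sum_\omega\frac{p(ha\omega)}{p(h)}\max_{a'}Q^*_{t+1}(ha\omega,a'). \tag{2}$$
We set $Q_t^*=0$ where $p(h)=0$.

**Definition 1.** *The error of an estimate $Q$ is*
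$$\operatorname{Err}(Q)=\max_{0\le t<T}\ \max_\pi\ \sum_{|h|=t}\pi(h)p(h)\max_a|Q_t(h,a)-Q_t^*(h,a)|.$$

The term $t=0$ is the error bounded in the main theorem of [2]. The other terms require accuracy wherever any policy may lead.

For $0\le t<T$, define a process $p_t$ of horizon $t+1$ as follows. Its first $t$ observations are those of the learner. Its last observation is a random sign whose mean is the reward just received, divided by $R_{\max}$. One Dec-POMDP episode simulates one episode of $p_t$. We will learn each $p_t$ in the norm $\|\cdot\|$, using the following structure.

**Definition 2.** *A process $p$ is $K$-layered if, for each level $t$, the learner knows a finite family $\Phi_t$ of maps from histories of length $t$ to $\mathbb R^d$ such that:*

- *$d\le KB^t$ and $\ln|\Phi_t|\le KB^t$;*
- *some $\phi^*\in\Phi_t$ and some vectors $w_\tau$ satisfy $p(h\tau)=\langle\phi^*(h),w_\tau\rangle$ at all leaves $h\tau$.*

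Neither $\phi^*$ nor the $w_\tau$ are known. Truncating the horizon preserves this property, as one sees by summing over the later observations.

### 4.1 The Algorithm: Random Plan Certification

For each level $t$ we define an estimate $g_t$ on the leaves. It is too expensive to compute in full, but it can be evaluated along any one plan from level $t$, below *all* histories of length $t$ at once. The first estimate $g_0$ is accurate along every policy. The last estimate $g_H$ is available at every leaf. We transfer accuracy from $g_0$ to $g_H$ by testing where consecutive estimates agree.

**Algorithm 1** CERTIFY

1. Let $Z$ be the set of all leaves.
2. Choose an exploration policy that is balanced over $Z$.
3. Add private random symbols to the observations, so that many leaves of $Z$ become *flat* (Section 5).
4. For each truncated horizon and each level $t$, test whether $g_t$ and $g_{t+1}$ agree below each history of length $t$. All these histories share the same random plans.
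5. Fix the estimates of the leaves that pass, and remove them from $Z$.
6. Return to step 2 unless $Z$ is empty.

The proofs below specify each step.

## 5. ANALYSIS

Fix $0<\epsilon\le1/24$, and put $x=T\ln B$ and $y=\ln(TB/\epsilon)$. Until Section 5.4 we assume $\epsilon\ge B^{-T}$, so that $y\le3x$. Define
$$\Lambda=\lceil e^{20\sqrt{xy}}\rceil,\quad I=\lceil(x/y)^{1/4}\rceil,\quad \Gamma=e^{4x/I},\quad \eta=\Lambda^{-9},\quad\gamma=\Lambda^{-17}.$$
Then $\Lambda\ge(TB/\epsilon)^{10}$, $I\le T$, and
$$\Gamma^{O(1)}\Lambda^{O(I)}=\exp\big(O(x^{3/4}y^{1/4})\big). \tag{3}$$
All implied constants are absolute. In Lemmas 2–4, trees have depth at most $T$, exactly $B$ actions, at most $B\Lambda$ observations per step, and at most $B^{3T}$ leaves.

Let $\mu$ be a known policy and $q$ a known process. A set $F$ of leaves is *flat* if $\mu$ gives probability at least $1/\Lambda$ to every action along its leaves, and every prefix $h$ of its leaves satisfies
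$$\Lambda^{-1}\le B^{|h|}q(h)\le\Lambda .$$
On a flat set we estimate the ratio $r=p/q$. For a set $E$ of leaves, write
$$[E]_t=\sum_{|h|=t}\mu(h)\|q1_E\|_h\le1 .$$

### 5.1 Local Estimates

The first lemma is a form of the reweighting theorem of Cohen et al. [6].

**Lemma 1.** *Let $\nu$ be a distribution on a finite set $X$, let $\psi:X\to\mathbb R^d$, and let $D>0$. There are $X'\subseteq X$ with $\nu(X\setminus X')\le d/D$ and $k:X'\times X\to[-D,D]$ such that*
$$\sum_{h'}\nu(h')k(h,h')\psi(h')=\psi(h)\quad(h\in X'),\qquad \sum_{h\in X'}\nu(h)k(h,h')^2\le D\quad(h'\in X).$$

**Proof:** For $\zeta>0$ and $c\in[0,1]^X$, let
$$\Sigma=\zeta\,\mathrm{Id}+\sum_h\nu(h)c(h)\psi(h)\psi(h)^\top,\qquad \ell(h)=\psi(h)^\top\Sigma^{-1}\psi(h).$$
By Brouwer's theorem, some $c$ satisfies $c=D/\max(D,\ell)$. Let $X'=\{\ell\le D\}$. Then $c=1$ on $X'$ and $c\ell=D$ elsewhere. Since $\sum\nu c\ell\le d$, we have $\nu(X\setminus X')\le d/D$.

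Put $k(h,h')=c(h')\psi(h)^\top\Sigma^{-1}\psi(h')$. Cauchy–Schwarz gives $|k|\le D$. Since $\sum_{X'}\nu\psi\psi^\top\preceq\Sigma$, the sum of squares is at most $c(h')^2\ell(h')\le D$. The claimed identity holds up to the vector $\zeta\Sigma^{-1}\psi(h)$, whose squared length is at most $\zeta D$. Let $\zeta\to0$ along a sequence on which $X'$ is constant and $k$ converges. □

**Lemma 2.** *Let $p$ be $K$-layered with horizon $H$, let $F$ be flat, and let $0<\lambda\le1/2$. For each $t\le H$ there is a random function $g_t$ on $F$ such that $E_t=\{|g_t-r|>4\lambda\}$ satisfies $\mathbb E[E_t]_t\le5\lambda$.*

*For any plan $\pi$ from level $t$ chosen independently of $g_t$, the values $g_t(h\tau)$ for all $h$ and all $\tau\in\pi$ can be obtained with $KB^H(\Lambda/\lambda)^{O(1)}$ expected episodes.*

**Proof:** Let $n=\lceil KB^H\Lambda^3/\lambda^5\rceil$. Write each leaf as $z=h\tau$ with $|h|=t$. Consider two tables $N,N'$ of independent Poisson variables, where $N(z)$ and $N'(z)$ have mean $n\mu(h)p(z)$.

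Playing $\mu$ for $t$ steps and then a plan $\sigma$, for a Poisson($n$) number of episodes, generates all entries of one table with $\tau\in\sigma$. We define $g_t$ from the full tables, but generate entries only when they are first needed.

*Step 1: predictions.* For each $\phi\in\Phi_t$, apply Lemma 1 on the support of $\nu=\mu q$, with $\psi=\phi/q$ and $D=KB^t/\lambda$. For $z=h\tau\in F$ with $h\in X'$, put
$$n_z=\frac{nq(z)}{q(h)},\qquad b_z=\frac{Dn_z}{\lambda},$$
$$f_\phi(z)=\frac1{n_z}\sum_{h'}k(h,h')N(h'\tau),\qquad V_\phi(z)=\sum_{h'}k(h,h')^2N(h'\tau).$$
Let $L=2/\lambda$. We say that $\phi$ *speaks* at such a leaf if $V_\phi(z)\le2b_z$ and $f_\phi(z)\le L$. At all other leaves it is silent.

Consider $\phi=\phi^*$ and drop the subscript. Lemma 1 gives $\mathbb Ef(z)=r(z)$. The variance of $n_zf(z)$ is $\mathbb EV$, and the variance of $V$ is at most $D^2\mathbb EV$. By Bernstein's inequality, each of the following fails with probability at most $2\exp(-\lambda^3n_z/(9D))$:

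- If $\mathbb EV\le4b_z$, then $|f-r|\le\lambda$.
- If $\mathbb EV>4b_z$, then $V>2b_z$.
- If $\mathbb EV\le b_z$, then $V\le2b_z$.

Flatness gives $n_z\ge nB^{t-H}/\Lambda^2$, so $\lambda^3n_z/(9D)\ge\Lambda/(9\lambda)$. Thus all three statements hold at all these leaves, except with probability $\lambda$. Condition on such a table $N$, and replace negative predictions by zero.

Wherever $\phi^*$ speaks, $|f-r|\le\lambda$. It can be silent at $z\in F$ only if $h\notin X'$, or $r(z)>1/\lambda$, or $\mathbb EV>b_z$. Each of these three sets has $[\cdot]_t\le\lambda$. For the first this is Lemma 1. On the second, $q\le\lambda p$. On the third,
$$q(z)\le\frac\lambda Dq(h)\sum_{h'}k(h,h')^2\mu(h')p(h'\tau),$$
so its $[\cdot]_t$ is at most $\frac\lambda D\sum_{h\in X'}\nu(h)\sum_{h'}k(h,h')^2\mu(h')p(h')\le\lambda$.

*Step 2: combining the predictions on one plan.* Fix a plan $\sigma$, and consider only leaves with $\tau\in\sigma$. On these leaves $W(z)=\mu(h)q(z)$ is a distribution. Listing the counts $N'$ in random order gives independent samples $z_1,z_2,\dots$ from $\mu(h)p(z)$. We use the first $\lceil n/2\rceil$. If there are too few, which has probability at most $4/n$, set $g^\sigma=0$.

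Let $\chi$ be the continuous odd function that is $0$ on $[0,2]$, linear on $[2,3]$, and $1$ on $[3,\infty)$. Give each $\phi$ an initial weight $w_\phi=1$. In round $i$, choose $g^{(i)}(z)\in[0,L]$ for every $z$ so that
$$\sum_\phi w_\phi s_\phi(z)=0,\qquad\text{where } s_\phi(z)=1\{\phi\text{ speaks at }z\}\,\chi\!\left(\frac{f_\phi(z)-g^{(i)}(z)}\lambda\right).$$
This is possible because the sum is continuous in $g^{(i)}(z)$, nonnegative at $0$ and nonpositive at $L$. Then multiply $w_\phi$ by $1+\beta\Delta_\phi$, where
$$\beta=\frac{\lambda}{8L^2},\qquad\Delta_\phi=s_\phi(z_i)-\sum_zW(z)g^{(i)}(z)s_\phi(z).$$
The total weight is unchanged, and $|\beta\Delta_\phi|\le1/2$.

Let $e_i=\sum_zW(z)|s_{\phi^*}(z)|\le1$. Conditionally on the earlier rounds,
$$\mathbb E\Delta_{\phi^*}=\sum W(r-g^{(i)})s_{\phi^*}\ge\lambda e_i,\qquad \mathbb E\Delta_{\phi^*}^2\le2(L+\lambda)e_i+2L^2e_i\le4L^2e_i.$$
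Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, the expected increase of $\ln w_{\phi^*}$ is at least $\lambda^4e_i/64$. This logarithm never exceeds $KB^t$, so $\sum_i\mathbb Ee_i\le64KB^t/\lambda^4$.

Let $g^\sigma=g^{(i)}$ for a uniformly random round $i$. If $\phi^*$ speaks and $|g^{(i)}-r|>4\lambda$, then $|s_{\phi^*}|=1$. Therefore
$$\mathbb E\sum_{h,\ \tau\in\sigma}W(z)\,1\{\phi^*\text{ speaks},\ |g^\sigma-r|>4\lambda\}\le\frac{132KB^t}{\lambda^4n}\le\lambda B^{t-H}. \tag{4}$$

*Step 3: extension to all suffixes.* Draw one uniformly random plan $\sigma$. Let $\sigma^\tau$ be $\sigma$ with its actions along $\tau$ overwritten to agree with $\tau$. Define
$$g_t(h\tau)=g^{\sigma^\tau}(h\tau).$$
The law of $\sigma^\tau$ is that of $\sigma$ conditioned on $\tau\in\sigma$, an event of probability $B^{t-H}$. So by (4), the expected sum of $W(z)$ over *all* leaves of $E_t$ at which $\phi^*$ speaks is at most $\lambda$. This sum dominates $[\cdot]_t$. Adding the three silent sets and the failure probability of Step 1 gives $5\lambda$.

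Finally, suppose $\tau\in\pi$. A suffix in $\sigma^\tau$ either equals $\tau$, or follows $\pi$ until its first observation that differs from $\tau$ and then follows $\sigma$. All the required table entries therefore lie on the plans "$\pi$ for $l$ steps, then $\sigma$", for $0\le l\le H-t$. They cost at most $2(T+1)n$ expected episodes. □

### 5.2 The Basic Test

Two estimates may disagree on many leaves even though no single policy meets many of those leaves. We need a test that tolerates such disagreements.

Consider a tree of depth $u\ge1$. A set $U$ of its leaves is *thin* if, from any node of depth $k$, any plan reaches at most $\Lambda^2B^{l-k}$ nodes of depth $l$ that are prefixes of leaves in $U$. Define
$$v(U)=B^{-u}\max_\pi|U\cap\pi|,$$
where the maximum is over plans from the root.

**Lemma 3.** *There is a randomized test that queries membership in $U$ only on the leaves of $\Lambda^{O(I)}$ plans, drawn independently of $U$. For every thin $U$, except with probability $\gamma B^{-4T}$, it accepts if $v(U)\le\gamma/(6\Gamma)$ and rejects if $v(U)>\Lambda^5\gamma$.*

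**Proof:** We construct a subset $U'\subseteq U$ such that
$$|U'|\le\frac{6v(U)}\gamma|U|,\qquad v(U\setminus U')\le4T^2\Lambda^4\gamma, \tag{5}$$
and then iterate the construction.

*Construction.* Let $X_h$ be the number of leaves of $U$ reached from $h$ by a uniformly random plan. For $s\in[0,1]$, let $c_s(h)=\mathbb E[1-(1-s)^{X_h}]$. Independence of the plan in different subtrees gives
$$c_s(h)=\frac1B\sum_a\Big[1-\prod_o(1-c_s(hao))\Big].$$
If $c_s(h)\le\gamma$, each bracket is at most $B\gamma$. Using $b\le-\ln(1-b)\le b/(1-b)$, we then obtain
$$\sum_{a,o}c_s(hao)\le\frac{Bc_s(h)}{1-B\gamma}. \tag{6}$$

At each depth draw $j=\gamma^{-7}$ random plans, shared by all nodes of that depth. Let $c_s^+(h)$ be the resulting empirical version of $c_s(h)$, plus $\gamma^3/2$. The function $1-(1-s)^X$ is monotone in $X$ with values in $[0,1]$. So by DKW,
$$c_s(h)\le c^+_s(h)\le c_s(h)+\gamma^3\quad\text{for all }s,$$
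except with probability $2e^{-1/(2\gamma)}$ per node. Over all nodes and $I+1$ iterations, these probabilities sum to less than $\gamma B^{-4T}$. Assume that no failure occurs. Note that $c^+_s(h)$ is continuous and concave in $s$, and $c^+_s(h)/s$ is nonincreasing.

We classify the internal nodes from the root downward, continuing only below regular nodes. Let $s(h)$ be the least $s\in[s(\text{parent}),1]$ with $c^+_s(h)\ge\gamma^2$, taking $s(\text{parent})=0$ at the root. The node is:

- *light* if there is no such $s$;
- *heavy* if $c^+_{s(h)}(h)>\gamma$;
- *regular* otherwise.

Whenever $s(h)>s(\text{parent})$, we have $c^+_{s(h)}(h)=\gamma^2$. This is the case at the root, unless the root is light.

At a regular node, with $s=s(h)$, choose a child $hao$ with probability proportional to $c^+_s(hao)$. Factor this distribution as $\kappa(a|h)\xi(o|h,a)$. With uniform choices at all other nodes, $\kappa$ is a policy and $\xi$ is a process. There are at most $B^2\Lambda$ children, so (6) and $c_s^+(h)\ge\gamma^2$ give
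$$\kappa(a|h)\xi(o|h,a)\ge\frac{c^+_s(hao)}{(1+1/T)\,B\,c^+_s(h)}. \tag{7}$$
Let $U'$ consist of the leaves $z\in U$ whose proper prefixes are all regular and which satisfy $\xi(z)\le B^{-u}/\gamma$.

*First inequality of (5).* Multiply (7) along $z\in U'$. The scales are nondecreasing, $c_s^+/s$ is nonincreasing, and $c^+_s(z)\ge s$. Hence the product telescopes to
$$\kappa(z)\xi(z)\ge \frac{B^{-u}s(\emptyset)}{e\gamma^2}\ge\frac1{2e|U|}.$$
The last step uses $\gamma^2\le s(\emptyset)|U|B^{-u}+\gamma^3$. Thus $\kappa(z)\ge\gamma B^u/(2e|U|)$. By (1), $\sum_{z\in U}\kappa(z)\le B^uv(U)$, and the inequality follows.

*Second inequality of (5).* Fix a plan $\pi$. Its leaves can be removed for three reasons.

(a) The condition on $\xi$ fails. Since $\sum_{z\in\pi}\xi(z)=1$, this removes at most $\gamma B^u$ leaves.

(b) A prefix $h$ of depth $k$ is light. Let $Y$ count the leaves of $U\cap\pi$ reached from $h$ by a random plan. Suppose one such leaf is reached. Another, whose longest common prefix with it has length $l<u$, is then reached with probability $B^{l+1-u}$. There are at most $\Lambda^2B^{u-l}$ of these. So $\mathbb EY^2\le2TB\Lambda^2\,\mathbb EY$, and
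$$\gamma^2>c_1(h)\ge\Pr(Y>0)\ge\frac{\mathbb EY}{2TB\Lambda^2}.$$
Hence at most $2TB\Lambda^2\gamma^2B^{u-k}$ leaves of $U\cap\pi$ lie below $h$. There are at most $\Lambda^2B^k$ relevant nodes at depth $k$. The total is at most $2T^2B\Lambda^4\gamma^2B^u$.

(c) A prefix $h$ of depth $l$ is heavy. The scale did not increase at $h$. Let $h'$, of depth $k<l$, be the last ancestor at which it did. By (7),
$$\xi(h)/\xi(h')\ge B^{k-l}/(e\gamma).$$
So $\pi$ reaches at most $e\gamma B^{l-k}$ such nodes $h$ from each $h'$. Thinness allows at most $\Lambda^2B^k$ choices of $h'$, and at most $\Lambda^2B^{u-l}$ leaves below each $h$. The total is at most $eT^2\Lambda^4\gamma B^u$.

Adding the three counts proves (5).

*The test.* Let $U_0=U$ and $U_{i+1}=U_i'$, using fresh plans each time. Accept if and only if the root is light for $U_I$.

If $v(U)\le\gamma/(6\Gamma)$, then $|U_I|\le B^{3T}\Gamma^{-I}<1$, so the test accepts. If the test accepts, then $U_{I+1}$ is empty, so $v(U)\le(I+1)\cdot4T^2\Lambda^4\gamma\le\Lambda^5\gamma$.

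Membership in $U'$ along a plan $\pi$ depends only on membership in $U$ and on $c^+$ at the nodes of $\pi$. These are determined by querying $U$ on at most $(T+1)j$ plans, each of which follows $\pi$ to some depth and then follows a sampled plan. The whole test thus queries at most $j((T+1)j)^I=\Lambda^{O(I)}$ plans, none of which depends on $U$. □

### 5.3 Certifying the Leaves

**Lemma 4.** *Let $p$ be $K$-layered with horizon $H$, and let $F$ be flat. With $KB^H\Gamma^{O(1)}\Lambda^{O(I)}$ expected episodes, one can compute a set $G\subseteq F$ and a function $\hat r$ such that, with probability at least $1-\eta$,*
$$\sum_{z\in F\setminus G}\mu(z)q(z)\le\eta,\qquad\big\|q\,1\{z\in G:|\hat r-r|>\eta\}\big\|\le\eta.$$

**Proof:** Take $g_0,\dots,g_H$ from Lemma 2 with $\lambda=\gamma^3/\Gamma$. For $t<H$, let
$$C_t=\{z\in F:|g_t(z)-g_{t+1}(z)|>8\lambda\}.$$
For each length-$t$ prefix $h$ of a leaf in $F$, let $U_h=\{\tau:h\tau\in C_t\}$. Along a flat leaf, $q$ falls by a factor of at most $\Lambda^2B^{l-k}$ between levels $k$ and $l$. Since $q$ is a process, $U_h$ is thin. Flatness also gives
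$$\Lambda^{-2}q(h)v(U_h)\le\|q1_{C_t}\|_h\le\Lambda^2q(h)v(U_h). \tag{8}$$

Test every $U_h$ by Lemma 3, using the same plans for all $h$ of length $t$. Each plan needs one evaluation of $g_t$ and at most $B\Lambda$ evaluations of $g_{t+1}$, one for each next observation. Let $G$ be the set of leaves of $F$ whose proper prefixes are all accepted. Let $\hat r=g_H$, which is obtained everywhere from the empty plan. The cost is as claimed.

By Markov's inequality and a union bound, with probability at least $1-\eta$ all tests are correct and $\sum_t[E_t]_t\le\Lambda\lambda/\eta$. Assume this event.

Outside $E_0\cup\bigcup_tC_t$ we have $|\hat r-r|\le(8T+4)\lambda\le\eta$. By (8), an accepted history satisfies $\|q1_{C_t}\|_h\le\Lambda^7\gamma q(h)$. So the norm in the lemma is at most $\Lambda\lambda/\eta+T\Lambda^7\gamma\le\eta$.

By (8), a rejected history satisfies $q(h)\le6\Gamma\Lambda^2\gamma^{-1}\|q1_{C_t}\|_h$. We have $C_t\subseteq E_t\cup E_{t+1}$. Also $[E_{t+1}]_t\le\Lambda[E_{t+1}]_{t+1}$, because actions along flat leaves have probability at least $1/\Lambda$. Hence the mass of $F\setminus G$ is at most
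$$\frac{6\Gamma\Lambda^2}\gamma\sum_t[C_t]_t\le\frac{12\Gamma\Lambda^4\lambda}{\gamma\eta}\le\eta.\qquad\square$$

We now remove the flatness assumption.

**Theorem 5.** *Let $p$ be $K$-layered, with horizon $H\le T$, $B$ actions, and at most $B$ observations per step. With $KB^T\Gamma^{O(1)}\Lambda^{O(I)}$ expected episodes, Algorithm 1 returns $\hat p$ such that $\|\hat p-p\|\le\epsilon$ with probability at least $0.99$.*

**Proof:** We describe one round, with $Z$ the set of leaves not yet assigned an estimate.

*Balancing.* Factor the uniform distribution on $Z$ into its conditional action and observation probabilities, using uniform probabilities where these are undefined. This gives a policy $\mu$ and a process $q$ with $\mu(z)q(z)=1/|Z|$ on $Z$.

Let $h_k$ be the length-$k$ prefix of a uniform $z\in Z$, and let $\theta_k=B^kq(h_k)$. There are at most $B$ observations per step, so $\mathbb E[\theta_k/\theta_l]\le1$ for $k<l$. Thus, except with probability $(T^2+TB)/\Lambda\le1/2$, both of the following hold:

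- $\theta_l\ge\theta_k/\Lambda$ for all $k<l$;
- every action of $z$ has probability at least $1/\Lambda$ under $\mu$.

*Flattening.* For such a leaf, let $m_k$ be the largest power of $\Lambda$ not exceeding $\max_{i\le k}\theta_i$. Then
$$m_0=1,\qquad m_k/m_{k-1}\in\{1,\Lambda\},\qquad m_H\le B^T,\qquad\Lambda^{-1}\le\theta_k/m_k\le\Lambda.$$
There are at most $(T+1)^{x/\ln\Lambda}\le\Lambda$ possible sequences $(m_k)$. Choose the most common one. It is shared by a set $Z'$ of at least $|Z|/(2\Lambda)$ such leaves.

The learner now appends to its $k$-th observation an independent uniform symbol with $m_k/m_{k-1}$ possible values. This gives extended processes $\tilde p=p/m_k$ and $\tilde q=q/m_k$ at level $k$. The ratio $r$ is unchanged, $\tilde p$ is still $K$-layered, and the extended tree satisfies the size limits of Lemmas 2–4. The set $F$ of all extensions of leaves in $Z'$ is flat for $\mu$ and $\tilde q$.

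*Assignment.* For each $k=1,\dots,H$, apply Lemma 4 to the process truncated at $k$ and the length-$k$ prefixes of $F$. This yields $G_k$ and $\hat r_k$. Suppose that all these calls succeed.

Call $h\in G_k$ *wrong* if $|\hat r_k(h)-r(h)|>\eta$. Call an extended leaf *certified* if each of its nonempty prefixes lies in the corresponding $G_k$ and has $\hat r_k\le\Lambda^3+1$. If at least half the extensions of $z\in Z'$ are certified, let $\hat p(z)$ be $q(z)$ times the average of $\hat r_H$ over the certified extensions, and remove $z$ from $Z$.

An uncertified leaf of $F$ has a prefix that lies outside $G_k$, is wrong, or has $r>\Lambda^3$. The $\mu\tilde q$-mass of these leaves is at most $T(2\eta+\Lambda^{-3})\le1/(8\Lambda)$. Hence at least $|Z|/(4\Lambda)$ leaves are removed. Initially $|Z|\le B^{2T}$, so $\Lambda^2$ rounds suffice, and we stop after that many in any case. The total failure probability is at most $\Lambda^2T\eta\le0.01$.

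*Error.* On certified leaves with no wrong prefix, $\tilde q|\hat r_H-r|$ has norm at most $\eta$.

Now consider certified leaves whose first wrong prefix $h$ has length $k$. The parent of $h$ has $r\le\Lambda^3+2$, so flatness gives $r(h)\le(\Lambda^3+2)B\Lambda^2$. Under any policy, these prefixes have $\tilde q$-mass at most $\eta$, and therefore $\tilde p$-mass at most $(\Lambda^3+2)B\Lambda^2\eta$. On certified leaves below them,
$$\tilde q|\hat r_H-r|\le(\Lambda^3+1)\tilde q+\tilde p.$$

Summing over $k$, the error on all certified leaves has norm at most $\Lambda^6\eta/2$. An original plan is an extended plan that ignores the added symbols, and averaging over at least half the extensions loses a factor of at most two. So each round contributes at most $\Lambda^6\eta$ to $\|\hat p-p\|$. The total is at most $\Lambda^8\eta\le\epsilon$. □

### 5.4 Derivation of the Episode Bound

Let $J$ be the number of entries of $b_0,P,O$ and $R$. It is polynomial in the sizes of the sets in Section 2.

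**Theorem 6.** *Let $0<\alpha\le TR_{\max}$, $0<\delta\le1/2$ and $\epsilon=\alpha/(24TR_{\max})$. There is a learner that, for every Dec-POMDP and every deterministic partner policy, achieves $\operatorname{Err}(Q)\le\alpha$ with probability at least $1-\delta$, using at most*
$$J^2\,\frac{B^T}{\epsilon^2}\,\exp\!\Big(C\,(T\ln B)^{3/4}\big(\ln(TB/\epsilon)\big)^{1/4}\Big)\ln\frac1\delta \tag{9}$$
*episodes, where $C$ is an absolute constant. It also returns an $\alpha$-optimal best response.*

**Proof:** We first obtain estimates with $\|\hat p_t-p_t\|\le6\epsilon$ for all $t<T$.

*Case 1: $M\ge|A||\Omega|$ or $\epsilon<B^{-T}$.* Play each action sequence $n=O(|\Omega|^T\iota/\epsilon^2)$ times, where $\iota=\ln(2T(|A||\Omega|)^T/\delta)$. By Bernstein's inequality, every empirical leaf probability has error $O(\sqrt{p_t(z)\iota/n}+\iota/n)$. A plan has at most $|\Omega|^T$ leaves, so Cauchy–Schwarz gives the required norm bound.

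If $M\ge|A||\Omega|$, then $B=|A||\Omega|$ and the cost is within (9). Otherwise $|A||\Omega|\le B^2$ and $y\ge x$, so the exponential factor in (9) absorbs the extra $B^T$.

*Case 2: $M<|A||\Omega|$ and $\epsilon\ge B^{-T}$.* Here $B=\max(|A|,M)\ge|\Omega|$. Duplicate an action until there are $B$ actions.

Suppose first that all model probabilities, including those of the reward signs, are multiples of $1/g$ for an integer $g$. For $k\le t$ and a history $h$ of length $k$, define $\phi(h)$ to have one coordinate for each current state and each observation history of the partner. That coordinate is their joint probability with the observations in $h$, given the actions in $h$.

The state and the partner's history determine the law of the future under any actions. So $p_t(h\tau)$ is linear in $\phi(h)$. The dimension is $|S|M^k$, and $\phi$ is determined by the model and by at most $M^k$ decisions of the partner. At the last level, $k=t+1$, take $\phi=p_t$, which is also determined by the model and at most $M^k$ decisions. Enumerating the possibilities shows that $p_t$ is $K$-layered with
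$$K=|S|+\ln|A_-|+J\ln(g+1).$$

Run Theorem 5, and stop it at $n$ episodes, where $n$ is 100 times its bound on the expected cost. Then $n=O(JY\ln(g+1))$, with $Y=B^T\Gamma^{O(1)}\Lambda^{O(I)}$ independent of $g$.

An arbitrary model can be rounded to this grid so that the law of one episode, under any policy, changes by at most $2TJ/g$ in total variation. Take $g=\lceil(C'TJY/\epsilon)^3\rceil$ for a large constant $C'$. Then $2TJn/g\le0.01$ and $4TJ/g\le\epsilon$. Coupling the runs on the true and rounded models shows that $\|\hat p_t-p_t\|\le2\epsilon$ with probability at least $0.97$.

Repeat $O(\ln(T/\delta))$ times, and select an estimate within $4\epsilon$ of more than half of the estimates. It is within $6\epsilon$ of $p_t$, except with probability $\delta/T$. By (3), the total cost is within (9).

*From processes to Q-values.* Choose any Dec-POMDP and partner policy whose processes $p_t'$ satisfy $\|p'_t-\hat p_t\|\le6\epsilon$ for all $t$. The true pair qualifies, so one exists, and $\|p'_t-p_t\|\le12\epsilon$. Let $Q$ be its best response Q-function.

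Unrolling (2) expresses $p(h)Q_t^*(h,a)$ as a maximum over plans from $h$ that begin with $a$. The maximized quantity is $R_{\max}$ times the sum, over $l\ge t$, of the probabilities $p_l(z)$ along the plan, each weighted by the final sign of $z$. Therefore
$$|p(h)Q_t^*(h,a)-p'(h)Q_t(h,a)|\le R_{\max}\sum_{l\ge t}\|p_l-p'_l\|_h .$$
Also $|Q_t|\le TR_{\max}$ and $|p(h)-p'(h)|\le\|p_t-p'_t\|_h$. Applying (1) gives $\operatorname{Err}(Q)\le24TR_{\max}\epsilon=\alpha$.

Finally, the value of each policy differs between the two models by at most $12TR_{\max}\epsilon=\alpha/2$. An optimal policy of the fitted model is thus an $\alpha$-optimal best response. □

For fixed action and observation sets and fixed $\delta$, the bound (9) is $B^{T+o(T)}$ whenever $|S|$ and $R_{\max}/\alpha$ are $e^{o(T)}$. For fixed $T$, its dependence on the accuracy is $\alpha^{-2-o(1)}$. The estimator of Case 1 is always valid and can be used whenever it is cheaper.

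## 6. EVALUATION

### 6.1 Optimality of the Rate

The base $B$ cannot be reduced for any admissible $|A|$, $|\Omega|$ and $M$. The first construction below is the usual combination lock [12].

**Theorem 7.** *Suppose a learner achieves $\operatorname{Err}(Q)\le R_{\max}/8$ with probability at least $2/3$ on all instances with at most $2T$ states and two partner actions. Then its episode budget is at least $B^{T-1}/3$.*

**Proof:** Let $n$ be the budget.

If $M\le|A|$, then $B=|A|$. Make all observations constant. Pay $R_{\max}$ at the last step exactly when the learner has played a secret sequence of $T$ actions. The state records the time and whether the actions have matched so far.

Each feasible history is reached with certainty by some policy, so the required estimate identifies the secret. Until it is rewarded, the learner can only try $n$ sequences and then name one more. For a uniformly random secret, it succeeds with probability at most $(n+1)/B^T$. Thus $n\ge\frac23B^T-1\ge B^{T-1}/3$.

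If $M>|A|$, then $B=\min(M,|A||\Omega|)$. Choose $B$ pairs $(a,\omega)$ that include every action. After action $a$, draw one of the chosen pairs containing $a$ uniformly at random. Show its $\omega$ to the learner and its index to the partner. The state records only the time. At the last step, the partner's action is a sign determined by its $T-1$ observations, and the reward is $R_{\max}$ times that sign. All earlier rewards are zero.

Choose these $B^{T-1}$ signs independently and uniformly. Consider the policy that picks each action in proportion to its number of chosen pairs. It makes the partner's history uniform, and the learner's history determines the partner's. So an estimate with error at most $R_{\max}/8$ recovers at least $7/8$ of the signs.

An episode reveals only one sign. If $n\le B^{T-1}/2$, success therefore requires guessing at least $3/4$ of the unseen signs. By symmetry, this has probability at most $1/2$. □

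### 6.2 Comparison of the Bounds

The table gives the base of the exponential in $T$ for two agents with identical action and observation sets. The last column uses the sizes of the Dec-Tiger benchmark, three actions and two observations.

| Result | Guarantee | Base | Dec-Tiger sizes |
|---|---|---|---|
| Banerjee et al. [2] | Q-values at the root | $\lvert A\rvert\lvert\Omega\rvert^3$ | 24 |
| Game-tree learning [1, 8] | Best response | $\lvert A\rvert\lvert\Omega\rvert$ | 6 |
| Theorem 6 | Best response and whole Q-function | $\max(\lvert A\rvert,\lvert\Omega\rvert)$ | 3 |

In this setting, the average number of episodes per leaf is $\min(|A|,|\Omega|)^{-T+o(T)}$. It decreases exponentially with the horizon, whereas the sufficient per-leaf count in [2] increases exponentially.

With the same sizes per agent, the optimal base for the whole Q-function is 4 for three agents and 6 for four or more. In the last case the full tree-size cost is unavoidable. So no method for arbitrary history-dependent environments can match the two-agent guarantee of Theorem 6.

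## 7. CONCLUSION

We have shown that learning the whole best response Q-function takes $\operatorname{median}\{|A|,M,|A||\Omega|\}^{T+o(T)}$ episodes in the worst case. This makes precise the suggestion in [2] that the difficulty depends on how many situations the unseen agents can encounter.

The upper and lower bounds differ by a subexponential factor, which is large, so the improvement is asymptotic in $T$. The lower bound concerns the criterion of Definition 1, and we do not claim it for the root values alone. The algorithm also enumerates the partner's policies. It remains open whether the subexponential factor can be made polynomial, whether this enumeration can be avoided, and what the rate is when $M<|\Omega|$.
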